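# Extrapolated Jensen Bounds and the Squaring of the Sample Size in Free Energy Differences and Other Nonlinear Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function of a mean, such as a free energy difference, is overestimated on average when it is computed from $n$ data values. The known sign of this error supplies a rigorous bound, which extrapolation ordinarily destroys. We show that a single linear extrapolation preserves the bound for *every* convex function and *every* distribution on $\mathbb R^d$, while raising the effective sample size from $n$ to order $n^2/d$. The report contains (i) a positivity theorem for randomly weighted block averages, which yields a new family of Jensen inequalities; (ii) the explicit extrapolation, and a proof that the order $n^2/d$ is optimal; (iii) a square-root law for the number of work values needed to bound a free energy, with a converse for each work distribution; and (iv) the cost in fluctuations, which is unavoidable in the worst case but can be asymptotically zero for bounded work.

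## I. INTRODUCTION

Free energy differences are routinely estimated from exponential averages of work values [1], in simulations and in single-molecule experiments. The same calculation underlies importance-weighted bounds on likelihoods [2], and related ones occur in stochastic optimization [3]. In each case a convex function is applied to a sample mean. The result is biased even when the model is exact and the samples are independent, and this finite-sampling error is our only concern.

Zuckerman and Woolf [4], following Refs. [5,6], showed that the expected $n$-sample estimates form a decreasing sequence of rigorous bounds, whatever the distribution. They found that the error in the free energy decays as $1/n$, or as $n^{1-\alpha}$ when the Boltzmann factors have a Lévy tail of index $\alpha$. Their stated aim was to extrapolate the sequence and so gain efficiency. Two questions arise. Can an extrapolation remain a rigorous bound for all distributions? If so, how much can it gain?

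Later work has not, to our knowledge, answered them. Fitted extrapolations and bias corrections [7,8] rely on an assumed form for the error or for the tail. Jackknife and Taylor-series methods [9,10] cancel terms in the $1/n$ expansion, but they require smoothness and give up the sign of the error. With bounded coefficients, the jackknife does not improve the worst-case order of the bias even for the entropy function [11]. Randomized telescoping sums [12] remove the bias but use an unbounded number of samples. Sample-size theorems for importance sampling [13,14] concern the accuracy of a single estimate, rather than the tightness of a bound.

The closest precedents are in approximation theory. For a distribution on the vertices of a simplex, the block averages used below reduce to the genuine Bernstein–Durrmeyer operators [15]. On an interval, Gavrea [16] combined these into positive operators with error $n^{-2}$, and the kernels of the ordinary Durrmeyer operators are known to be completely monotone after rescaling [17]. Those results concern distributions with a fixed finite support. The new point here is that positivity is governed by the *dimension of the averaged quantity*, so that it holds for continuous and long-tailed data as well. Similar square-root laws occur in quantum mean estimation [18]; everything below is classical.

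This report proves the following.

1. The laws of randomly weighted block means, divided by Narayana numbers, form a moment sequence in the block size. Hence every normalized polynomial that is nonnegative on $[0,1]$ gives a Jensen inequality (Theorem 1).
2. For a suitable polynomial, the gap in the $n$-sample inequality is at most three times the mean of the first $N$ ordinary gaps, with $N$ of order $n^2/d$ (Theorem 2). For smooth functions the resulting order of bias is optimal among all estimators (Theorem 3).
3. For free energies, the gain is essentially optimal for each individual work distribution. If the noise may be amplified by a factor $A$, the attainable sample size is $n\min(n,\log A)$, up to factors specified below (Theorem 4).
4. For bounded work, almost the full gain is available with no increase in asymptotic variance (Theorem 5).

Section II defines the estimators, and Sec. III proves the positivity theorem. Section IV constructs the extrapolation. Sections V and VI treat free energies and fluctuations, and Sec. VII summarizes.

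## II. BLOCK AVERAGES FROM FINITE SAMPLES

Let $X_1,X_2,\dots$ be independent copies of a random vector $X\in\mathbb R^d$ with law $P$ and finite mean $\mu$. Its covariance, when finite, is $\Sigma$. Let $\Phi$ be convex on an open convex set carrying $P$, with $\langle|\Phi(X)|\rangle<\infty$. Angled brackets denote expectations. Nothing more is assumed unless stated.

With $\bar X_m=(X_1+\dots+X_m)/m$, the ordinary bias and its running mean are

$$b_m=\langle\Phi(\bar X_m)\rangle-\Phi(\mu),\qquad \bar b_N=\frac1N\sum_{m=1}^N b_m. \tag{2.1}$$

Since $\bar X_{m+1}$ is the average of its leave-one-out means, $b_1\ge b_2\ge\dots\ge0$ [4]. Consequently, for all $m$ and $M$,

$$\bar b_m\le(1+M/m)\,\bar b_M,\qquad \bar b_m\le b_M+Mb_1/m. \tag{2.2}$$

The free energy is the case $d=1$, $X=e^{-w}$, $\Phi=-\log$, with the work $w$ in units of $k_BT$. We then write $f=\Phi(\mu)$ and $f_m=f+b_m$. The dissipated work is $\mathcal D=\langle w\rangle-f=b_1$.

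It is natural to try an extrapolation $\sum_{m\le n}a_m\Phi(\bar X_m)$ with $\sum a_m=1$. This cannot succeed for all convex functions. Let $X$ equal $1$ with probability $\epsilon$ and $0$ otherwise, and take $\Phi(x)=(x-y)_+$ with $y>0$. As $\epsilon\to0$, preserving the bound requires

$$\sum_m a_m(1-my)_+\ge0 .$$

The left side is linear in $y$ on $[0,1/n]$ and equals $1$ at $y=0$. Integrating over $y>0$ gives $\sum a_m/m\ge1/n$. Thus, already for $\Phi(x)=x^2$, the extrapolation is no better than $\Phi(\bar X_n)$.

The remedy is to randomize the weights, as in the Bayesian bootstrap [19]. Let $(D_1,\dots,D_m)$ be uniform on the probability simplex and independent of the data, and put

$$Y_m=\sum_{i=1}^m D_iX_i,\qquad \tilde b_m=\langle\Phi(Y_m)\rangle-\Phi(\mu). \tag{2.3}$$

The mean of $Y_m$ is $\mu$ and its covariance is $2\Sigma/(m+1)$. Moreover,

$$0\le\tilde b_m\le\bar b_m. \tag{2.4}$$

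To see the upper bound, arrange the weights in decreasing order and set $\lambda_j=j(D_{(j)}-D_{(j+1)})$, with $D_{(m+1)}=0$. This map is linear and takes the ordered part of the simplex onto the whole simplex, so $\langle\lambda_j\rangle=1/m$. Now $Y_m$ has the law of $\sum_j\lambda_j\bar X_j$, and convexity gives (2.4).

Given $n$ data values, let $U_m$ be the average of $\Phi(Y_m)$ over the weights and over all subsets of size $m$. Our estimators are

$$T=\sum_{m\le n}a_mU_m,\qquad \sum_m a_m=1. \tag{2.5}$$

Their bias is $\sum a_m\tilde b_m$. It is unchanged if the averages defining $U_m$ are replaced by random draws.

## III. GENERALIZED JENSEN'S INEQUALITIES: EXTRAPOLATIONS AS RIGOROUS BOUNDS

The coefficients of a useful extrapolation have both signs. The following theorem shows that the corresponding combination of laws can nevertheless be positive. It involves the Narayana numbers

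$$\nu_j=\frac{(j+d+1)!\,(j+d)!}{j!\,(j+1)!\,(d+1)!\,d!},\qquad j\ge0, \tag{3.1}$$

which increase from $\nu_0=1$.

**Theorem 1.** *For every probability distribution $P$ on $\mathbb R^d$ there is a random pair $(Q,Y)\in[0,1]\times\mathbb R^d$ such that, for all $j\ge0$ and all Borel functions $\psi\ge0$,*

$$\langle\psi(Y_{d+1+j})\rangle=\nu_j\,\langle Q^j\,\psi(Y)\rangle. \tag{3.2}$$

Taking $\psi=1$ gives $\langle Q^j\rangle=1/\nu_j$, so the law of $Q$ does not depend on $P$. Let $R(q)=\sum R_jq^j$ be a polynomial of degree at most $n-d-1$, nonnegative on $[0,1]$, with $\langle R(Q)\rangle=1$. Set

$$a_{d+1+j}=R_j/\nu_j, \tag{3.3}$$

and let the other coefficients vanish. Let $\Psi\ge0$ be $\Phi$ minus a supporting affine function at $\mu$. Then $\tilde b_m=\langle\Psi(Y_m)\rangle$, and (3.2) gives the new inequalities

$$\langle T\rangle-\Phi(\mu)=\langle R(Q)\,\Psi(Y)\rangle\ \ge\ 0. \tag{3.4}$$

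A moment representation of a similar kind is known for the probability that a point lies in the convex hull of a sample [20].

*Proof of Theorem 1.* We first treat finitely supported $P$, by writing the Laplace transform of the block means as an integral with a nonnegative integrand.

### A. An exact integral

Let $P$ have atoms $x_i$ with weights $p_i>0$. In parts A and B the weights need not sum to one. Put $k=d+1$ and $\xi_i=(1,x_i)\in\mathbb R^k$, numbering the coordinates from $0$. For $u,v\in\mathbb C^k$ define

$$u_i=\xi_i\cdot u,\qquad v_i=\xi_i\cdot v,\qquad \rho_i=|u_i|^2+|v_i|^2,$$

where the dot product is bilinear. On the open set where all $\rho_i>0$, let

$$G=\sum_i\frac{p_i\,\xi_i}{\rho_i},\qquad V=\sum_i\frac{p_i\,(u_i,v_i)}{\rho_i},\qquad H=\sum_i\frac{p_i}{\rho_i^2}\begin{pmatrix}u_i&v_i\\-\bar v_i&\bar u_i\end{pmatrix}\otimes\xi_i\xi_i^{\mathsf T}. \tag{3.5}$$

Thus $G\in\mathbb R^k$, $V=(V_1,V_2)\in\mathbb C^2$, and $H$ is a $2k\times2k$ matrix.

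For $\epsilon\ge0$, the matrix $H_\epsilon=H+\epsilon I$ has the block form $\left(\begin{smallmatrix}A&B\\-\bar B&\bar A\end{smallmatrix}\right)$. Every complex matrix of this form represents a quaternionic matrix and has a real, nonnegative determinant [21]. Hence

$$\det H_\epsilon\ge0. \tag{3.6}$$

Fix $s\in\mathbb R^k$ with all $s_i=\xi_i\cdot s>0$. Put $z=(u-s,v)\in\mathbb C^{2k}$, $\phi(s)=\sum p_i/s_i$, and

$$S=\sum_ip_i\frac{|u_i-s_i|^2+|v_i|^2}{s_i\rho_i}=\phi(s)+s\cdot G-2\,\mathrm{Re}\,V_1,\qquad S_\epsilon=S+\epsilon|z|^2. \tag{3.7}$$

We claim that, for every $\epsilon>0$,

$$\int_{\mathbb C^{2k}}e^{-S_\epsilon}\det H_\epsilon\,dz=\pi^{2k}, \tag{3.8}$$

where $dz$ is Lebesgue measure. The argument is the deformation method familiar from weighted Cauchy–Fantappiè formulas [22].

Write $\bar\partial_\beta=\partial/\partial\bar z_\beta$. Two identities are needed:

$$\bar\partial_\beta S_\epsilon=\sum_\alpha z_\alpha(H_\epsilon)_{\alpha\beta},\qquad \bar\partial_\gamma(H_\epsilon)_{\alpha\beta}=\bar\partial_\beta(H_\epsilon)_{\alpha\gamma}. \tag{3.9}$$

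They are clear for the terms containing $\epsilon$. By the chain rule, it remains to check one summand with scalar $u,v,s$ and $\rho=|u|^2+|v|^2$. For that summand $S=1/s+(s-u-\bar u)/\rho$, and

$$\partial_{\bar u}S=\frac{(u-s)u-v\bar v}{\rho^2},\qquad \partial_{\bar v}S=\frac{(u-s)v+v\bar u}{\rho^2},$$

$$\partial_{\bar v}\frac{u}{\rho^2}=\partial_{\bar u}\frac{v}{\rho^2}=-\frac{2uv}{\rho^3},\qquad \partial_{\bar v}\frac{-\bar v}{\rho^2}=\partial_{\bar u}\frac{\bar u}{\rho^2}=\frac{|v|^2-|u|^2}{\rho^3}.$$

These are exactly (3.9).

Let $K_{\alpha\beta}$ be the cofactors of $H_\epsilon$. The second identity in (3.9) says that each row of $H_\epsilon$ is a $\bar\partial$-closed form. The wedge product of all rows but one is therefore closed, which means $\sum_\beta\bar\partial_\beta K_{\alpha\beta}=0$. Using the first identity as well, we obtain

$$\sum_\beta\bar\partial_\beta\Big(e^{-S_\epsilon}\sum_\alpha\bar z_\alpha K_{\alpha\beta}\Big)=e^{-S_\epsilon}\big(\mathrm{tr}\,K-|z|^2\det H_\epsilon\big)=\frac{\partial}{\partial\epsilon}\big(e^{-S_\epsilon}\det H_\epsilon\big). \tag{3.10}$$

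Each summand of $S$ is nonnegative, and the $i$th is at least $p_is_i/4\rho_i$ when $\rho_i\le s_i^2/4$. Thus $e^{-S}$ suppresses every power of $1/\rho_i$. The vector field in (3.10) extends smoothly by zero across the sets $\rho_i=0$, and it has Gaussian decay together with its derivatives. Its divergence integrates to zero, so the integral in (3.8) is independent of $\epsilon$.

To evaluate it, substitute $z=z'/\sqrt\epsilon$ and let $\epsilon\to\infty$. The factor $e^{-S}\det(I+H/\epsilon)$ is uniformly bounded for $\epsilon\ge1$. It tends to $1$ pointwise in $z'$, because $S=0$ at $z=0$. What remains is $\int e^{-|z'|^2}dz'=\pi^{2k}$, proving (3.8).

### B. Removal of the regulator

Put $r^2=|u|^2+|v|^2$. By (3.7), the identity (3.8) reads

$$e^{\epsilon|s|^2+\phi(s)}=\pi^{-2k}\int e^{-s\cdot(G-2\epsilon\,\mathrm{Re}\,u)}\;e^{2\,\mathrm{Re}\,V_1-\epsilon r^2}\det H_\epsilon\,du\,dv. \tag{3.11}$$

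Let $\sigma_1$ be the sum over $i$ of the images of $p_i\,dt$ under $t\mapsto t\xi_i$, $t>0$. Its Laplace transform is $\phi$. Let $\sigma_m$ be its $m$th convolution power, and put $\sigma=\sum_{m\ge0}\sigma_m/m!$.

The left side of (3.11) is the Laplace transform of $\sigma$ convolved with a centered Gaussian of covariance $2\epsilon I$. By (3.6), the right side is also the Laplace transform of a positive measure. The transforms agree on a nonempty open set of $s$, so the measures agree.

Let $\mathcal W$ be the union of the subspaces spanned by at most $d$ of the $\xi_i$. Test both measures against a continuous function $\psi$ whose compact support misses $\mathcal W$, and let $\epsilon\to0$. The left side tends to $\int\psi\,d\sigma$ by dominated convergence: the smoothed test functions are bounded by $Ce^{-x_0}$, which is $\sigma$-integrable.

On the right side, choose $\eta>0$ so that the closed $2\eta$-neighborhood $E$ of the support also misses $\mathcal W$. The set $G^{-1}(E)$ is compact. Indeed, a bound on $G_0=\sum p_i/\rho_i$ keeps each $\rho_i$ away from zero. If $r\to\infty$, pass to a subsequence along which each $\rho_i$ is bounded or tends to infinity. The $\xi_i$ with bounded $\rho_i$ cannot span $\mathbb R^k$, so $G$ approaches $\mathcal W$.

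Now split the integral in two.

- Where $\epsilon r\le\eta$, the integrand is supported in $G^{-1}(E)$, and dominated convergence applies.
- Where $\epsilon r>\eta$ and the integrand is nonzero, $G_0\le C\epsilon r$. Then every $1/\rho_i$, and also $|V|$, is at most $C\epsilon r$. For small $\epsilon$ the integrand is at most $Ce^{C\epsilon r-\epsilon r^2}\le Ce^{-\eta r/2}$. Its integral over $r>\eta/\epsilon$ tends to zero.

Writing $G_*$ for the image of a measure under $G$, we conclude that

$$\sigma=G_*\big(e^{2\,\mathrm{Re}\,V_1}\,\omega\big)\quad\text{off }\mathcal W,\qquad \omega=\pi^{-2k}\det H\,du\,dv\ge0. \tag{3.12}$$

### C. Separation of the block sizes

Now take $\sum p_i=1$. Apply (3.12) to the weights $tp_i$, with $t>0$, and rescale $(u,v)$ by $\sqrt t$. This leaves $G$ unchanged, multiplies $V$ by $\sqrt t$, and multiplies $\omega$ by $t^k$. Hence, off $\mathcal W$,

$$\sum_m\frac{t^m}{m!}\,\sigma_m=t^k\,G_*\big(e^{2\sqrt t\,\mathrm{Re}\,V_1}\,\omega\big). \tag{3.13}$$

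For $g\in SU(2)$, the substitution $(u,v)\mapsto(u,v)g$ preserves each $\rho_i$ and Lebesgue measure. It sends $H$ to $H(g\otimes I)$ and $V$ to $Vg$, so it preserves $G$ and $\omega$. We may therefore replace the exponential in (3.13) by its average over $g$. This is an average over a three-sphere, equal to

$$\sum_{j\ge0}\frac{t^j\,|V|^{2j}}{j!\,(j+1)!}.$$

Comparing powers of $t$, with $m=k+j$, gives

$$\frac{\sigma_m}{m!}=\frac{G_*(|V|^{2j}\omega)}{j!\,(j+1)!}\quad\text{off }\mathcal W. \tag{3.14}$$

Write $G=G_0\,(1,y)$ and $q=|V|^2/G_0$. By the Cauchy–Schwarz inequality, $|V|\le\sum p_i\rho_i^{-1/2}\le\sqrt{G_0}$, so $0\le q\le1$. Also, $G\in\mathcal W$ exactly when $y\in\Gamma$, where $\Gamma$ is the union of the affine hulls of at most $d$ atoms.

In the coordinates $(G_0,y)$, the measure $\sigma_m$ is the product of $G_0^{m-1}dG_0/(m-1)!$ and the law of $Y_m$. This follows by writing a point of $\mathbb R_+^m$ as its coordinate sum times a point of the simplex. Integrate $G_0^{-j}\psi(y)$ in (3.14) over $G_0\le1$ and $y\notin\Gamma$. The radial integral on the left is $1/k$, and we find

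$$\langle\psi(Y_m);\,Y_m\notin\Gamma\rangle=\nu_j\int q^j\psi(y)\,d\lambda(q,y). \tag{3.15}$$

Here $\lambda$ is $k\cdot k!\,d!$ times the image under $(q,y)$ of the restriction of $\omega$ to $\{G_0\le1,\ y\notin\Gamma\}$. It is a positive measure that does not depend on $j$.

### D. Arbitrary distributions

Any $P$ is the weak limit of uniform distributions $P_L$ on $L$ points in general position; slightly perturbed empirical distributions will do. If $m\ge d+1$ draws from $P_L$ are distinct, their weighted mean has a density. Hence $\Pr(Y_m\in\Gamma)\le m^2/L$ under $P_L$.

By (3.15) with $j=0$, the measures $\lambda_L$ are tight and their masses tend to one. Let $(Q,Y)$ have the law of a weak limit point. Passing to the limit in (3.15) proves (3.2) for bounded continuous $\psi$, and hence in general. ∎

## IV. TIGHTNESS OF THE BOUNDS: SQUARING THE SAMPLE SIZE

### A. Construction of the extrapolation

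Comparing (3.4) with (3.2) shows what is required of $R$. It should have low degree, yet be dominated on $[0,1]$ by a mixture of very high powers of $q$. A parameter $l$ will control the gain.

**Theorem 2.** *Let $l$ be an integer with $1\le l\le n/(20d)$. Put $\tau=\lfloor n/(20dl)\rfloor$ and $N=dl^2\tau$, so that $N\ge nl/40$. There are explicit coefficients $a_m$, depending only on $n,d,l$, with $\sum|a_m|\le e^{36dl}$, such that for every $P$ and every convex $\Phi$,*

$$0\ \le\ \langle T\rangle-\Phi(\mu)\ \le\ 3\,\bar b_N. \tag{4.1}$$

*If $\nabla\Phi$ is $L$-Lipschitz on a convex set carrying $P$, then also*

$$\langle T\rangle-\Phi(\mu)\le 2L\,\mathrm{tr}\,\Sigma/N. \tag{4.2}$$

*The largest allowed $l$ gives $N\ge n^2/(1600\,d)$.*

*Proof.* We carry a parameter $h\ge2$; the theorem is the case $h=2$. Put $\kappa=4d+1$, and define $\theta\in(0,1)$ by $2\theta^{-\tau}-1=\cosh(h/l)$. Then $\theta^{-\tau}=\cosh^2(h/2l)\le e^{h^2/4l^2}$, so

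$$1-\theta\le h^2/(4l^2\tau). \tag{4.3}$$

The function to be approximated is

$$F(q)=q^d(1-\theta q)^{-\kappa}=\sum_jF_jq^j,\qquad F_j\ge0.$$

It defines a probability distribution on block sizes, $\pi_{d+1+j}=F_j/(\nu_j\langle F(Q)\rangle)$. Write $m=2d+1+i$ with $i\ge0$. From (3.1),

$$\frac{\pi_{m+1}}{\pi_m}=\theta\,\frac{i+4d+1}{i+1}\cdot\frac{(i+d+1)(i+d+2)}{(i+2d+1)(i+2d+2)}\ \ge\ \theta\,\frac{i+d+1}{i+1}.$$

Thus $i$ is stochastically larger than a negative binomial variable with probabilities $\binom{i+d}{i}\theta^i(1-\theta)^{d+1}$. For that variable, the mean of $1/(i+d)$ is $(1-\theta)/d$. With (4.3), this gives

$$\sum_m\frac{\pi_m}{m}\le\frac{h^2}{4N}. \tag{4.4}$$

We next cancel the pole of $F$ by a factor close to one, using the standard device of binomial amplification. With $C_l$ the Chebyshev polynomial of the first kind, put

$$\chi(q)=\frac{C_l(2q^\tau-1)^2}{\cosh^2h},\qquad B(q)=\sum_{i=0}^{\kappa}\binom{2\kappa}{i}\chi^i(1-\chi)^{2\kappa-i}. \tag{4.5}$$

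We have $\chi(1/\theta)=1$, and $B$ is divisible by $(1-\chi)^\kappa$. So $FB$ is a polynomial, of degree at most $4\kappa l\tau+d-\kappa\le n-d-1$.

On $[0,1]$ we have $0\le\chi\le\cosh^{-2}h<0.071$. Therefore $0\le1-B\le4^\kappa\chi^{\kappa+1}\le\chi$, and $\tanh^2h\le B\le1$. Define

$$R=\frac{FB}{\langle F(Q)B(Q)\rangle},\qquad\text{so that}\qquad 0\le R\le\coth^2h\;\frac{F}{\langle F(Q)\rangle}\quad\text{on }[0,1].$$

With the coefficients (3.3), Eqs. (3.4) and (3.2) give

$$0\le\langle T\rangle-\Phi(\mu)\le\coth^2h\,\sum_m\pi_m\tilde b_m. \tag{4.6}$$

At $h=2$ the prefactor is less than $1.08$. By (2.4), (2.2) and (4.4), the sum is at most $2\bar b_N$, which proves (4.1). In the smooth case $\tilde b_m\le L\,\mathrm{tr}\,\Sigma/(m+1)$, and (4.4) proves (4.2).

Finally, let $\|\cdot\|$ denote the sum of the absolute values of a polynomial's coefficients. The coefficients of $C_l(2x-1)$ alternate in sign, so its norm is $C_l(3)\le(3+2\sqrt2)^l$. Hence $\|\chi\|\le0.071\cdot34^l$ and

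$$\|B\|\le(1+2\|\chi\|)^{2\kappa}\le(34^l/5)^{2\kappa}.$$

Since $\nu_j$ increases, $\sum_jF_j/\nu_{j+i}\le\langle F(Q)\rangle$ for every $i\ge0$. It follows that $\sum|a_m|\le\coth^2h\,\|B\|\le e^{36dl}$. ∎

The second inequality in (2.2) turns (4.6) into a comparison with any single block size $M$:

$$\langle T\rangle-\Phi(\mu)\le\coth^2h\,\Big(b_M+\frac{h^2M}{4N}\,b_1\Big). \tag{4.7}$$

The constants above are far from optimal. For $d=1$, for instance, $Q$ has density $2(1-q)$, and the bias for $\Phi(x)=x^2$ is $\Sigma\,\langle R(Q)(1-Q)\rangle$. Gauss–Jacobi quadrature identifies the best $R$, as in Ref. [16]. It gives a bias asymptotic to about $14.7\,\Sigma/n^2$.

### B. Optimality in sample size and dimension

The order $d/n^2$ cannot be improved, even by an estimator that is tailored to $\Phi$ and is not required to be a bound.

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $n$ and $d$ there is a convex $\Phi$ on $\mathbb R^d$, with $1$-Lipschitz gradient, such that every estimator based on $n$ samples has*

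$$|\langle T\rangle-\Phi(\mu)|\ge c\,\min(n,d)/n^2$$

*for some distribution on the unit ball.*

This order is attained by (4.2) when $n\ge20d$, and by $\Phi(\bar X_n)$ otherwise.

*Proof.* We use the classical dimension-counting argument of approximation theory. By ignoring coordinates, we may assume $d\le n$. Let $X$ take the values $0,e_1,\dots,e_d$. Then $\mu$ ranges over a simplex of volume $1/d!\ge d^{-d}$. For any estimator, $\langle T\rangle$ is a polynomial in $\mu$ of degree at most $n$. These polynomials form a space of dimension $\binom{n+d}{d}\le(2en/d)^d$.

Put $r=\sqrt d/(23n)$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. A maximal $r$-separated set $\{\mu_i\}$ in the simplex therefore has at least $(r\sqrt{2\pi ed})^{-d}>(2en/d)^d$ points. So there are numbers $c_i$, with $\sum|c_i|=1$, such that $\sum c_i\,p(\mu_i)=0$ for all the polynomials $p$ above. Define

$$\Phi_\pm(x)=\frac{|x|^2}4\pm\frac{r^2}{64}\sum_i\mathrm{sgn}(c_i)\Big(1-\frac{4|x-\mu_i|^2}{r^2}\Big)_+^2 .$$

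The bumps do not overlap, and the Hessian of the second term has norm at most $1/2$ almost everywhere. Both functions are thus convex, with $1$-Lipschitz gradient. The two values of $\sum c_i\Phi_\pm(\mu_i)$ differ by $r^2/32$, so one of them has modulus at least $r^2/64$. For that function, every estimator has a bias of modulus at least $r^2/64$ at some $\mu_i$. ∎

## V. FREE ENERGY DIFFERENCES

### A. Finite and divergent moments

We now take $d=1$, $X=e^{-w}$ and $\Phi=-\log$. One elementary estimate of the ordinary bias serves for both the upper and the lower bounds.

**Lemma.** *For $c>0$ put $X_c=\min(X,c)$ and $\mu_c=\langle X_c\rangle$. For $M\ge2$,*

$$f_M\le-\log\mu_c+(2+8\mathcal D)\,\frac{\langle X_c^2\rangle}{M\mu_c^2}. \tag{5.1}$$

*Proof.* Capping $X$ can only increase $f_M$. It can only decrease $\mathcal D$, because $\mu_c\le c$ gives

$$\langle\log(X/X_c)\rangle\le\log\big(1+\langle(X-c)_+\rangle/c\big)\le\log(\mu/\mu_c).$$

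It therefore suffices to treat a variable with mean one, variance $v$ and dissipation at most $\mathcal D$, and to show $b_M\le(2+8\mathcal D)v/M$.

Here $b_M=\langle\Psi(\bar X_M)\rangle$ with $\Psi(x)=x-1-\log x$. For $x\ge1/4$ we have $\Psi(x)\le2(x-1)^2$, so the event $\bar X_M\ge1/4$ contributes at most $2v/M$.

On the complementary event, use $\Psi(\bar X_M)\le M^{-1}\sum\Psi(X_i)$. For each $i$, the other $M-1$ values must then have mean below $1/2$. That condition is independent of $X_i$, and by Chebyshev's inequality it has probability at most $8v/M$. The contribution is at most $8\mathcal Dv/M$. ∎

Theorem 2, with the largest $l$, now gives the following for one and the same estimator.

*Finite moments.* For bounded work, (4.2) gives a bias $O(n^{-2})$. If only $\langle X^2\rangle<\infty$, then (5.1) with $c\to\infty$ gives $b_M=O(1/M)$, and (4.1) gives $O(n^{-2}\log n)$.

*Divergent moments.* Suppose $\Pr(X>x)=O(x^{-\alpha})$ with $1<\alpha<2$. Taking $c=M$ in (5.1) gives $b_M=O(M^{1-\alpha})$, the rate found in Ref. [4]. By (4.1),

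$$0\le\langle T\rangle-f=O\big(n^{-2(\alpha-1)}\big). \tag{5.2}$$

The exponent is doubled without any knowledge of $\alpha$.

*Large dissipation.* Suppose the ordinary estimate needs $M$ work values to reach $f_M-f\le\delta$. By (4.1) and (2.2), a bound within $6\delta$ of $f$ needs only

$$n=O\big(1+\sqrt{M\mathcal D/\delta}\,\big)$$

values. For Gaussian work, $\log M$ is asymptotic to $\mathcal D$ [13]. The requirement thus falls from $e^{\mathcal D}$ to $e^{\mathcal D/2}$, to leading exponential order.

More generally, take $h=\log n$ in (4.7), with any allowed $l$. For every work distribution and every $M$,

$$f\le\langle T\rangle\le f_M+C\,\frac{M\log^2n}{N}\,\mathcal D, \tag{5.3}$$

where $C$ is universal.

### B. A limit on all extrapolations

Call an estimator a *regular bound* if

$$f\le\langle T\rangle\le f+2\mathcal D$$

for every work distribution with finite $f$ and $\langle w\rangle$. The upper inequality asks only that the estimator never be much worse than the second law. The estimator may be an arbitrary, possibly randomized, function of $n$ work values. Say that it has *noise factor* $A\in[3,\infty]$ if

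$$\langle|T-f|\rangle\le A(1+\mathcal D)$$

for all such distributions.

The estimators of Sec. IV are regular bounds, by (4.6) and $\tilde b_m\le\mathcal D$. Their noise factor is $e^{36l}$. Indeed, $\log_+y\le y/e$ gives $\langle|\log(Y_m/\mu)|\rangle\le\tilde b_m+2/e\le\mathcal D+1$. With noise factor $A\ge e^{36}$ they therefore attain an effective size $N$ of order $n\min(n,\log A)$. The next theorem is the converse to (5.3).

**Theorem 4.** *Let $T$ be a regular bound based on $n$ work values, with noise factor $A$. Put $\Lambda=\min(n^2,\,18\,n\log A)$. Then for every work distribution and every $M\ge\max(4,\Lambda)$,*

$$\langle T\rangle\ge f_M-4\sqrt{\Lambda/M}\;\big(1+3\mathcal D+\log M\big). \tag{5.4}$$

*Proof.* The argument is a form of the polynomial method [23]. For $0<\epsilon\le1/2$, write the work distribution as $(1-\epsilon)P_0+\epsilon P_1$. Here $P_1$ is the lowest fraction $\epsilon$ of the work values, with an atom split if necessary. Let $f^0$ and $f^1$ be the two free energies, and put $\Delta=\langle w\rangle_{P_0}-f^1$. Since $f^1\ge f+\log\epsilon$ and $\langle w\rangle_{P_1}\ge f^1$,

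$$\Delta\le2\big(\mathcal D+\log(1/\epsilon)\big). \tag{5.5}$$

Under the mixture $(1-\theta)P_0+\theta P_1$, the free energy and the mean work both lie in $[f^1,f^1+\Delta]$. The expectation of $T-f^1$ is a polynomial

$$t(\theta)=\sum_{j=0}^n t_j\binom nj\theta^j(1-\theta)^{n-j},$$

where $t_j$ is the conditional mean given that $j$ draws come from $P_1$. Regularity gives $0\le t\le2\Delta$ on $[0,1]$.

Markov's inequality states that a polynomial $p$ of degree $n$ satisfies $|p'|\le2n^2\max|p|$ on $[0,1]$. Applied to $t-\Delta$, it gives $|t'|\le2n^2\Delta$.

When $A$ is finite there is a second bound. For $\theta\in[0,1]$,

$$\sum_j|t_j|\binom nj\theta^j(1-\theta)^{n-j}\le2A(1+\Delta).$$

By homogeneity, $|t(\theta)|\le2A(1+\Delta)(|\theta|+|1-\theta|)^n$ for complex $\theta$. Put $\theta=\sin^2(\zeta/2)$, so that $|\theta|+|1-\theta|=\cosh(\mathrm{Im}\,\zeta)$, and let $s=\log A\ge1$. Then $|t|\le2(1+\Delta)$ for real $\zeta$, and $|t|\le2(1+\Delta)e^{3s/2}$ on the lines $|\mathrm{Im}\,\zeta|=\sqrt{s/n}$.

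By the three-lines theorem, $|t|\le9(1+\Delta)$ for $|\mathrm{Im}\,\zeta|\le1/\sqrt{ns}$. The image of this strip contains the disc of radius $1/(4ns)$ about each point of $[0,1]$. Cauchy's estimate gives $|t'|\le36\,ns\,(1+\Delta)$.

Together, the two bounds give $|t'|\le2\Lambda(1+\Delta)$. Since $t(0)\ge f^0-f^1$, evaluating at $\theta=\epsilon$ and using (5.5) yields

$$\langle T\rangle\ge f^0-2\Lambda\epsilon\,\big(1+2\mathcal D+2\log(1/\epsilon)\big). \tag{5.6}$$

Now apply (5.1), with $c$ the value of $X$ that separates $P_0$ from $P_1$. Then $\mu_c\ge e^{-f^0}$ and $\mu_c\ge\epsilon c$, so $\langle X_c^2\rangle\le\mu_c^2/\epsilon$. Hence

$$f^0\ge f_M-\frac{2+8\mathcal D}{M\epsilon}.$$

Choosing $\epsilon=(\Lambda M)^{-1/2}$ proves (5.4). ∎

Equations (5.3) and (5.4) locate the best bound on the curve $f_M$, for each distribution separately. For a given absolute tolerance, it lies at $M=n\min(n,\log A)$, up to factors polynomial in $\mathcal D$, $\log n$ and the inverse tolerance.

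The exponent in (5.2) is optimal as well. If $\Pr(X>x)$ is of exact order $x^{-\alpha}$, then $f^0-f\ge c\,\epsilon^{1-1/\alpha}$ for small $\epsilon$. Take $\epsilon=(Cn^2\log n)^{-\alpha}$ in (5.6), with $C$ large. Every regular bound then has bias at least $c'(n^2\log n)^{1-\alpha}$ for large $n$.

## VI. ASYMPTOTIC FLUCTUATIONS

Theorem 4 shows that the full squaring requires exponentially large noise for some distributions. For a fixed distribution of bounded work, however, nearly all of the gain is asymptotically free.

**Theorem 5.** *Let $l=o(n)$. Form $T$ from $n$ work values, using the coefficients that Theorem 2 provides for $\lfloor n/2\rfloor$ values. For every distribution of bounded work, the bias is $O(1/(nl))$, and*

$$n\,\langle(T-f)^2\rangle\to\mathrm{Var}(X)/\mu^2. \tag{6.1}$$

The limit is the same as for the ordinary estimate $-\log\bar X_n$.

*Proof.* The statement about the bias is (4.2). Put $\mathcal R(q)=\sum a_mq^m$. For $d=1$, Eq. (3.3) gives $\mathcal R''=2R\ge0$. Also $\mathcal R(0)=\mathcal R'(0)=0$ and $\mathcal R(1)=1$, so $\mathcal R'$ is a probability density on $[0,1]$. It concentrates at $q=1$, because (4.2) with $\Phi(x)=x^2$ gives

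$$\int_0^1(1-q)\,\mathcal R'(q)\,dq=\sum_m\frac{a_m}{m+1}\le\frac2N.$$

Let $X$ lie in a compact interval $J\subset(0,\infty)$. For a distribution $P'$ on $J$, let $\mathcal T(P')$ be the expectation of $T$. Represent the random weights as normalized exponential variables, and use $\log(a/b)=\int_0^\infty(e^{-tb}-e^{-ta})\,dt/t$. With $\varphi(t)=\int(1+tx)^{-1}P'(dx)$, this gives

$$\mathcal T(P')=\int_0^\infty\Big[\mathcal R(\varphi(t))-\mathcal R\Big(\frac1{1+t}\Big)\Big]\frac{dt}t=-\int_0^1\mathcal R'(q)\,\log y(q)\,dq. \tag{6.2}$$

The second form follows by writing $\mathcal R$ as the integral of $\mathcal R'$ and exchanging the integrals. In it, $y(q)$ is defined by $\varphi\big((1-q)/(qy)\big)=q$. Equivalently, it is the root in $J$ of

$$\int\frac{x-y}{qy+(1-q)x}\,P'(dx)=0. \tag{6.3}$$

The $y$-derivative of the integrand is $-x/(qy+(1-q)x)^2$, which is bounded away from zero uniformly in $q$.

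Take $P'=P+\sum_{i=1}^kz_i(\delta_{x_i}-P)$ with $x_i\in J$. By Rouché's theorem, there is $r>0$ such that $\log y(q)$ is holomorphic and bounded for complex $z_i$ with $\sum|z_i|\le r$. The radius and the bound are independent of $q$, $k$ and the $x_i$. Equation (6.2) extends to these $z_i$ by analytic continuation from small positive values. Thus $|\mathcal T(P')|\le C$ there, uniformly in $n$. Cauchy's estimate, with $|z_i|=r/k$, shows that

$$g_k(x_1,\dots,x_k)=\frac1{k!}\,\partial_{z_1}\cdots\partial_{z_k}\mathcal T(P')\Big|_{z=0}\qquad\text{satisfies}\qquad|g_k|\le C(e/r)^k.$$

Hoeffding's decomposition [24] writes $T-\langle T\rangle$ as a sum of orthogonal components. The $k$th component is the average of $g_k$ over all $k$-subsets of the data. Its variance is $\langle g_k^2\rangle/\binom nk\le(C'k/n)^k$. Put $\epsilon=1/(2C')$, and consider three ranges of $k$.

- The components with $2\le k\le\epsilon n$ have total variance $O(n^{-2})$.
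- The $k$th component of $U_m$ has variance $\binom mk/\binom nk\le2^{-k}$ times that of the $k$th component of its kernel, since $m\le n/2$. The kernels are uniformly bounded. So the components of $T$ with $k>\epsilon n$ have total variance at most $Ce^{72l}2^{-\epsilon n}=o(1/n)$.
- For $k=1$, the derivative of $\log y(q)$ in $z_1$ is jointly continuous in $q$ and $x_1$. At $q=1$ it equals $(x_1-\mu)/\mu$. Hence $g_1(x)\to-(x-\mu)/\mu$ uniformly.

Adding the three contributions and the squared bias proves (6.1). ∎

## VII. SUMMARY AND DISCUSSION

Block averages can be extrapolated without losing Jensen's inequality, provided the weights within each block are randomized. The coefficients depend neither on the convex function nor on the distribution. They raise the effective sample size from $n$ to order $n^2/d$, and that order is optimal. The result covers free energies, root-mean-square averages, and nonsmooth functions of several means, such as their maximum.

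For free energies, the extrapolation doubles the Lévy exponent of Ref. [4] and halves the exponent in the number of work values needed for a tight bound. No regular bound, linear or otherwise, does essentially better. The worst-case price is noise: a gain by a factor $l$ requires an amplification exponential in $l$.

These are statements about expected values. They do not make a single estimate accurate when the dominant work values have not been sampled. They matter most when many estimates with different underlying distributions are added, as in staged calculations, nested simulation and likelihood training, because biases then accumulate faster than fluctuations. The constants in Theorem 2 are too large for direct use at small $n$. Since (3.4) holds for every normalized nonnegative polynomial, $R$ can instead be optimized numerically for a given noise level without risk to the bound.
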